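# Recommend-to-Match with Supplier Menus: The Large-Market Value Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A platform recommends each demand to at most $\theta$ suppliers, observes random acceptances, and commits to a best matching among the accepted pairs. In the recommend-to-match model of Liu, Liu and Qi (2025), each supplier sees at most one demand. We allow a menu of up to $k$ demands and ask whether the optimal value of a large market with finitely many agent types can be computed. **Methodology/results:** For independent responses with any fixed rational acceptance probability $p\in(0,1)$, we classify all finite caps. The large-market value can be computed to arbitrary accuracy from the type utilities if and only if $k=1$, $\theta=1$, or $\theta=k=2$. For every other pair of caps, computing it would solve the halting problem. If responses are correlated through a market-wide state and $\theta$ is part of the input, then for each $k\ge2$ no algorithm approximates the value within a small constant relative error, even with unit utilities. Both results are reductions from the theorem TailoredMIP\* = RE of Bowen, Chapman and Vidick. **Managerial implications:** With one recommendation per supplier, a linear program gives an exact large-market benchmark. With two, and $\theta\ge3$, no computable relaxation or hierarchy of relaxations is asymptotically tight on all markets. The hard markets are artificial, and constant-factor guarantees remain possible.

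## 1. Introduction

Crowdsourcing platforms cannot compel workers to take a job. A common remedy is to offer each job to several workers and choose among those who agree. Liu et al. (2025) formalize this practice as *recommend-to-match*. Each demand is shown to at most $\theta$ suppliers, each supplier sees at most one demand, and the demand goes to its best accepting supplier. They obtain a linear program (LP) for independent, homogeneous responses and an exponential cone approximation in general. They close by proposing an extension to general graphs whose arcs may be disrupted.

The first such extension lets a supplier see a menu of $k\ge2$ demands. The recommendation graph is then no longer a union of stars, and the commitment stage becomes a matching problem on the arcs that survive. This is also the problem of designing a sparse flexible network under arc disruptions.

Platforms are large, so the usual approach is to group agents into types and solve a fluid relaxation that becomes exact as the market grows. Such a relaxation supplies both a policy and a benchmark. NP-hardness does not obstruct this approach: for $k=1$ the heterogeneous problem is APX-hard (Ekbatani et al. 2026), yet its large-market value is an LP. We ask whether any exact large-market formulation exists for menus, with no restriction on its size or form. Our contributions are as follows.

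1. *A classification of the caps.* Fix a rational $p\in(0,1)$ and let all pairs accept independently with probability $p$. The large-market value is computable if and only if $\min\{\theta,k\}=1$ or $\theta=k=2$ (Theorem 1). For instance, at the values $\theta=4$ and $p=0.8$ used by Liu et al. (2025), a second recommendation per supplier turns an LP into an undecidable problem.

2. *A constant gap under correlation.* Suppose responses depend on a market-wide state and $\theta$ is part of the input. For each $k\ge2$ there is a constant $\varepsilon_k>0$ such that no algorithm estimates the value within relative error $\varepsilon_k$ (Theorem 2).

3. *Limits of relaxations and modular designs.* In these regimes, no computable sequence of upper bounds converges to the value on every market. Nor is there a computable bound on the size of a module that becomes near-optimal when repeated (Corollary 1).

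These are worst-case statements about the limiting value; each finite market can still be solved by enumeration. In Theorem 1 the utilities span many orders of magnitude and the required accuracy depends on the market. The constant in Theorem 2 is very small.

## 2. Literature review

Three streams of work are relevant: recommendations and menus, sparse network design, and undecidability.

### 2.1. Recommendations and Menus in Crowdsourced Logistics

The closest models are those of Liu et al. (2025) and Ekbatani et al. (2026), both with $k=1$. The latter work proves APX-hardness, gives approximation ratios of $1-1/e$ and slightly above, and solves the case of demand-specific probabilities by matching. Menus are studied by Mofidi and Pazour (2019), Horner et al. (2021) and Ausseil et al. (2022), mainly through integer programming and sampling. Our results show that such models can differ from the case $k=1$ in computability as well as in running time.

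### 2.2. Sparse Flexibility and Stochastic Matching

Since Jordan and Graves (1995), sparse designs have been analyzed through long chains (Chou et al. 2010, Simchi-Levi and Wei 2012), expanders (Chen et al. 2015) and random graphs (Ameen et al. 2026, Li et al. 2026). With independent edge failures, sufficiently large constant degrees recover almost all of the unconstrained value (Behnezhad and Derakhshan 2020). Blum et al. (2013) study degree two. They prove NP-hardness and identify the advantage of short even cycles, an effect that our reductions exploit. We show that the best design for given caps has no computable characterization in general.

### 2.3. Undecidability of Limiting Problems

Gamarnik (2002) proves that certain stability questions for queueing systems are undecidable. Our source of undecidability is the refutation of the conjecture of Aldous and Lyons (2007) by Bowen et al. (2024, 2025), which builds on Ji et al. (2020). Lyons et al. (2025) deduce from it that the regularity lemma for bounded-degree graphs is ineffective. In those works the local test may be chosen freely. Here the objective must be an expected matching value, and the only constraints are two degree caps.

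The subgroup tests of Bowen et al. (2024) have a gap that shrinks with the instance. We need tests of constant length with a constant gap. We obtain them by Fourier decoding in the style of Håstad (2001), which Taller and Vidick (2025) apply to a related class of entangled games. Measuring the defects of permutations around cycles follows Chapman and Lubotzky (2023).

## 3. Model and Analysis

We first define the model and treat the regimes that have an LP limit. We then state the uncomputability results and their consequences. All proofs are in Section EC.1.

### 3.1. Problem Description and Formulation

A *base market* has finite sets $\mathcal A^D$ of demands and $\mathcal A^S$ of suppliers, with union $\mathcal A$. Pair $(i,j)$ has utility $u_{ij}\ge0$, and $\bar u$ denotes the largest utility. There are finitely many *states* $\omega$, each with a given probability and with acceptance probabilities $p^\omega_{ij}$. All data are rational.

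The *$n$-fold market* contains $n$ copies of each agent. One state is drawn for the whole market. Given the state, each pair of copies of $i$ and $j$ accepts independently with probability $p^\omega_{ij}$. The market is *independent and homogeneous* if there is only one state and $p_{ij}=p$ for all pairs.

Before observing anything, the platform chooses a *design* $H$, which is a set of recommended pairs, or edges. Let $W(H)$ be the expected utility of a maximum-utility matching among the accepted edges of $H$. The platform solves

$$
\begin{aligned}
\textbf{[M-SP]}:\quad \mathrm{OPT}_n=\max_H\ &W(H)\\
\text{s.t. }&\deg_H(i)\le\theta&&\text{for every demand } i,\\
&\deg_H(j)\le k&&\text{for every supplier } j.
\end{aligned}
$$

With $k=n=1$ and one state, this is model SP of Liu et al. (2025). Placing designs side by side shows that $\mathrm{OPT}_n$ is superadditive. Hence the *large-market value*

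$$
V=\lim_{n\to\infty}\frac{\mathrm{OPT}_n}{n}=\sup_n\frac{\mathrm{OPT}_n}{n}\tag{1}
$$

exists. We call $V$ *computable* on a class of markets if some algorithm, given a market in the class and a rational $\varepsilon>0$, returns a rational within $\varepsilon$ of $V$. Running time is unrestricted.

### 3.2. Regimes with a Linear Programming Limit

A *pattern* $K$ is a connected design whose vertices are labeled by base agents. Let $n_a(K)$ be its number of vertices with label $a$. The configuration LP over patterns with at most $L$ edges is

$$
\mathrm{LP}_L=\max\Big\{\sum_K W(K)y_K:\ \sum_K n_a(K)y_K\le1\ \ \forall a\in\mathcal A,\ \ y\ge0\Big\}.
$$

The following is a standard decomposition argument.

**Proposition 1.** *For every market, with any number of states, $\mathrm{LP}_L\le V$. Moreover:*

*(i) If $\min\{\theta,k\}=1$, then $V=\mathrm{LP}_{\max\{\theta,k\}}$ and $nV-|\mathcal A|\bar u\le\mathrm{OPT}_n\le nV$.*

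*(ii) If $\theta=k=2$, then $V\le\mathrm{LP}_L+2|\mathcal A|\bar u/L$.*

With larger caps, a design cannot always be cut cheaply into small pieces. Its cycles also affect its value, as the next formula shows.

**Lemma 1.** *Consider a cycle with an even number $g$ of unit-utility edges, each accepted independently with probability $p$. Its expected matching value is*

$$
\frac{gp}{1+p}+\frac{g(1-p)}{2(1+p)}\,p^g.
$$

At $p=0.8$, four-cycles match 93.4% of the demands, whereas a very long cycle matches 88.9%. The platform therefore wants to close short cycles. The difficulty is to decide which overlapping cycles can be closed together.

### 3.3. Uncomputability with Menus

#### 3.3.1. Cycle Systems.

A *cycle system* is a finite loopless multigraph with a list of simple cycles $C$ and rational weights $\mu_C>0$. Each edge is marked *free*, *straight* or *crossed*.

A *labeling* $\pi$ of size $n$ gives each vertex $v$ a set $X_v$ of $2n$ points, with $n$ points of each of two colors. It gives each edge $e=vv'$ a bijection $\pi_e:X_v\to X_{v'}$, whose inverse is used in the other direction. The bijection must preserve colors if $e$ is straight and reverse them if $e$ is crossed.

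Composing the bijections around $C$ gives a permutation $\pi_C$. Write $\operatorname{fix}$ for the fraction of points that a permutation fixes, and define

$$
\Delta(\pi)=\sum_C\mu_C\big(1-\operatorname{fix}(\pi_C)\big),\qquad \Delta^\star=\inf_{n,\pi}\Delta(\pi).
$$

Throughout, $\delta=10^{-6}$.

**Proposition 2.** *From a Turing machine one can compute a cycle system, with listed cycles of length at most $52$ and total weight at most $5000$, such that $\Delta^\star\le2$ if the machine halts and $\Delta^\star\ge2+\delta$ otherwise.*

We turn cycle systems into markets through *node graphs*. A node graph is a simple bipartite graph of demand nodes and supply nodes. Each node stands for two base agents, one of each color, and so has $N=2n$ agents in the $n$-fold market.

The edges of a node graph are called *links*. Across a free link, all pairs of agents are *compatible*. Across a straight or crossed link, only pairs of equal or opposite colors, respectively, are compatible. No other pairs are compatible. A design is *regular* on a link if its edges across that link form a perfect matching of compatible pairs.

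#### 3.3.2. Independent and Homogeneous Responses.

The platform need not choose a regular design. It could, for example, use two slots per agent on one link and form four-cycles. We prevent this through utilities that create a priority order.

Partition the links of a node graph into *steps* $1,\dots,S$. Each step is a star with a *center* $c$ and ordered *targets* $t_1,\dots,t_m$. In a regular design, each step consists of $N$ disjoint stars of agents. The *greedy rule* processes the steps in order. It matches each unmatched center agent along its first accepted edge to an unmatched target.

Each node has a *history*, initially empty. At step $s$, the history of every node in the step becomes $\{s\}$ together with the histories of all nodes in the step. We call the node graph a *circuit* if:

- **(C1)** No node has degree above its cap, and the center of step $s$ reaches its cap within steps $1,\dots,s$.
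- **(C2)** Just before each step, its nodes have pairwise disjoint histories.
- **(C3)** Just before each step, the greedy rule leaves the agents of all its targets unmatched with the same probability.

The proof of the next lemma shows that the probabilities in (C3) do not depend on the regular design.

**Lemma 2.** *Let responses be independent with rational probability $p\in(0,1)$. Take a circuit and add further links $\kappa$, called terminal links, with rational weights $w_\kappa>0$. Give compatible pairs the utility*

$$
\eta^{2s-2}+(m-r)\eta^{2s-1}\ \text{ on link } ct_r \text{ of step } s,\qquad \eta^{2S}w_\kappa\ \text{ on link }\kappa,
$$

*and give all other pairs utility zero. One can compute rationals $\eta>0$ and $B_0$ such that, for every $n$, some optimal design is regular on all steps. Every design that is regular on all steps satisfies*

$$
W(H)=NB_0+\eta^{2S}W^T(H).
$$

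*Here $W^T(H)$ is the expected maximum $w$-weight of a matching of accepted terminal edges among the agents that the greedy rule leaves unmatched.*

Within a circuit, the randomness of rejections identifies agents. Suppose two chains of recommendations branch from the same agent and end on opposite sides of the market. The availabilities of their endpoints are then positively correlated. If the chains start from different copies of that agent, the availabilities are independent. A terminal edge can therefore reward a closed cycle. This leads to our main result.

**Theorem 1.** *Fix a rational $p\in(0,1)$ and positive integers $\theta,k$. On independent and homogeneous markets with acceptance probability $p$, the value $V$ is computable if and only if $\min\{\theta,k\}=1$ or $\theta=k=2$.*

*For all other caps, one can compute from a Turing machine such a market and rationals $v_0<v_1$, with $V\ge v_1$ if the machine halts and $V\le v_0$ otherwise.*

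**Remark 1.** Raising all utilities by $\varepsilon$ changes $V$ by at most $\varepsilon|\mathcal A|$. The theorem therefore also holds when all utilities must be positive.

#### 3.3.3. Correlated Responses.

A market-wide state can activate one cycle at a time. This removes the need for priorities and preserves the constant gap of Proposition 2.

**Theorem 2.** *For every $k\ge2$ there is $\varepsilon_k>0$ such that no algorithm, given a market with finitely many states and a cap $\theta$, always returns a number in $[(1-\varepsilon_k)V,(1+\varepsilon_k)V]$. This holds even if all utilities equal one and all $p^\omega_{ij}\in\{0,\frac12,1\}$. It also holds without a demand cap.*

For $k=1$ and finite $\theta$, Proposition 1 computes the value of the same markets exactly.

### 3.4. Implications for Relaxations and Designs

By (1), enumeration gives lower bounds that converge to $V$. What fails is the ability to certify that such a bound is close.

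**Corollary 1.** *Consider the markets and caps of Theorem 2, or those of any uncomputable case of Theorem 1.*

*(i) No algorithm produces, for every market, a sequence of upper bounds converging to $V$.*

*(ii) No algorithm finds, for every market and rational $\varepsilon>0$, a size $n$ with $\mathrm{OPT}_n/n\ge(1-\varepsilon)V$. In the setting of Theorem 2, this holds for the fixed value $\varepsilon=\varepsilon_k$.*

Part (i) applies to linear, semidefinite and exponential cone relaxations, and to hierarchies of them, whenever their bounds can be computed from the base market.

## 4. Concluding Remarks

Showing each supplier a single demand is usually justified by operational simplicity. It also guarantees an exact large-market theory. For independent, homogeneous responses, that theory extends to menus only when $\theta=1$ or $\theta=k=2$. For other caps, an asymptotically exact analysis needs further assumptions on the market.

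Two questions remain open. The first is whether a constant gap, as in Theorem 2, holds with independent responses. The second is whether Theorem 1 holds when all nonzero utilities are equal.

## References

Aldous D, Lyons R (2007) Processes on unimodular random networks. *Electron. J. Probab.* 12.

Ameen T, Sentenac F, Yu SH (2026) Flexibility allocation in random bipartite matching markets: Exact matching rates and dominance regimes. arXiv:2604.02295.

Ausseil R, Pazour JA, Ulmer MW (2022) Supplier menus for dynamic matching in peer-to-peer transportation platforms. *Transportation Sci.* 56(5).

Behnezhad S, Derakhshan M (2020) Stochastic weighted matching: $(1-\epsilon)$ approximation. *Proc. FOCS*.

Blum A, Gupta A, Procaccia AD, Sharma A (2013) Harnessing the power of two crossmatches. *Proc. ACM EC*.

Bowen L, Chapman M, Lubotzky A, Vidick T (2024) The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

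Bowen L, Chapman M, Vidick T (2025) The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

Chapman M, Lubotzky A (2023) Stability of homomorphisms, coverings and cocycles I: Equivalence. Preprint.

Chen X, Zhang J, Zhou Y (2015) Optimal sparse designs for process flexibility via probabilistic expanders. *Oper. Res.* 63(5).

Chou MC, Chua GA, Teo CP, Zheng H (2010) Design for process flexibility: Efficiency of the long chain and sparse structure. *Oper. Res.* 58(1).

de la Salle M (2022) Orthogonalization of positive operator valued measures. *C. R. Math.* 360.

Ekbatani F, Niazadeh R, et al. (2026) Non-exclusive notifications for ride-hailing at Lyft I: Single-cycle approximation algorithms. arXiv:2603.21533.

Gamarnik D (2002) On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.* 27(2).

Håstad J (2001) Some optimal inapproximability results. *J. ACM* 48(4).

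Horner H, Pazour J, Mitchell JE (2021) Optimizing driver menus under stochastic selection behavior for ridesharing and crowdsourced delivery. *Transportation Res. E* 153.

Ji Z, Natarajan A, Vidick T, Wright J, Yuen H (2020) MIP\* = RE. arXiv:2001.04383.

Jordan WC, Graves SC (1995) Principles on the benefits of manufacturing process flexibility. *Management Sci.* 41(4).

Li W, Niu X, Wei Y, Xu J (2026) Optimality of random regular graphs in sparse network designs. arXiv:2606.14995.

Liu H, Liu S, Qi M (2025) Recommend-to-match with random supply rejections: Formulation, approximation, and analysis. arXiv:2510.19122.

Lyons C, Terlov G, Vidnyánszky Z (2025) The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv:2505.06215.

Mofidi SS, Pazour JA (2019) When is it beneficial to provide freelance suppliers with choice? A hierarchical approach for peer-to-peer logistics platforms. *Transportation Res. B* 126.

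Simchi-Levi D, Wei Y (2012) Understanding the performance of the long chain and sparse designs in process flexibility. *Oper. Res.* 60(5).

Taller A, Vidick T (2025) Approximating the quantum value of an LCS game is RE-hard. Preprint.

## EC.1. Technical Proofs

### EC.1.1. Proof of Proposition 1

*Proof.* The function $W$ is additive over components. Take a basic optimal solution $y$ of $\mathrm{LP}_L$, which has at most $|\mathcal A|$ positive entries. Using $\lfloor ny_K\rfloor$ disjoint copies of each pattern gives

$$\mathrm{OPT}_n\ge n\,\mathrm{LP}_L-|\mathcal A|\max_KW(K).$$

Hence $V\ge\mathrm{LP}_L$. Conversely, a design whose components have at most $L$ edges has value at most $n\,\mathrm{LP}_L$.

In case (i), every component is a star with at most $\max\{\theta,k\}$ edges and value at most $\bar u$. This gives both claims.

In case (ii), components are paths and cycles, and there are at most $n|\mathcal A|$ edges. A component with $g>L$ edges splits into pieces of at most $L$ edges after at most $2g/L$ deletions. Each deletion costs at most $\bar u$. ∎

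### EC.1.2. Proof of Lemma 1

*Proof.* A path with $d$ edges has matching number $\lceil d/2\rceil$. This equals the sum of $(-1)^{\ell-1}$ over its nonempty subpaths, where $\ell$ is the length of the subpath.

On the cycle, the same sum over accepted subpaths of lengths $1,\dots,g-1$ therefore equals the matching number, unless all edges accept. In that case the sum is $g$ and the matching number is $g/2$. The expectation is

$$g\sum_{\ell=1}^{g-1}(-1)^{\ell-1}p^\ell-\frac g2p^g,$$

which simplifies to the stated formula. ∎

### EC.1.3. Proof of Proposition 2

We use two published results. Let $\tau$ denote the normalized trace on matrices. A *POVM* is a finite family of positive semidefinite matrices that sum to the identity. It is a *PVM* if its members are projections.

A *tailored game* has finitely many questions $x$, with disjoint finite sets $S_x$ of binary variables. Some variables are declared *readable*. There is a rational distribution on pairs $e=(x,y)$, and each pair has an accepted set $\Gamma_e\subseteq\mathbb F_2^{S_e}$, where $S_e=S_x\cup S_y$. Fixing the readable variables in $S_e$ cuts $\Gamma_e$ into *slices*, and every nonempty slice must be an affine subspace. The *value* of the game is the supremum, over PVMs $(E^x_\alpha)_{\alpha\in\mathbb F_2^{S_x}}$ on a common finite-dimensional space, of

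$$\mathbb E_e\sum_{\gamma\in\Gamma_e}\tau\big(E^x_{\gamma|x}E^y_{\gamma|y}\big).$$

**Fact 1** (Bowen et al. 2025, Theorem 1.1). *From a Turing machine one can compute a tailored game whose value is at most $1/2$ if the machine never halts. If it halts, there are signed permutation matrices of a common size $d$, one for each variable, with these properties:*

- *They square to the identity, and those of readable variables are diagonal.*
- *For each pair $e$ of positive probability, those in $S_e$ commute, and their joint spectral projection $\Pi^e_\gamma$ vanishes unless $\gamma\in\Gamma_e$.*

**Fact 2** (de la Salle 2022). *If a POVM $(N_\alpha)$ satisfies $\sum_\alpha\tau(N_\alpha^2)\ge1-\varepsilon$, then a PVM $(E_\alpha)$ on the same space satisfies $\sum_\alpha\tau((N_\alpha-E_\alpha)^2)\le9\varepsilon$.*

*Proof of the proposition.* Take the game of Fact 1, keeping only pairs of positive probability. If some $\Gamma_e$ is empty, the machine does not halt. We then output one cycle of weight $3$, made of a straight edge and a crossed edge, for which $\Delta^\star=3$. Otherwise we proceed in five steps.

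*Step 1: A score made of short words.* Let $\Phi_x$ be the space of affine functions $\mathbb F_2^{S_x}\to\mathbb F_2$. Let $\Phi_e$ be the space of functions $\Gamma_e\to\mathbb F_2$ that are affine on each slice. Let $R_e\subseteq\Phi_e$ consist of those that are constant on each slice. For $x\in e$, each $\ell\in\Phi_x$ defines an element $\gamma\mapsto\ell(\gamma|x)$ of $\Phi_e$, which we also denote by $\ell$.

Introduce a generator $J$. For each question or pair $z$, and each set $\{\phi,\phi+1\}\subseteq\Phi_z$, introduce one generator $P^z_\phi$ and define $P^z_{\phi+1}=JP^z_\phi$.

Let the generators act by permutations of a finite set, and identify them with their matrices. Then $\tau(w)=\operatorname{fix}(w)$ for each word $w$. Until Step 4, assume $J^2=I$.

The projection $\Pi=(I-J)/2$ has $\tau(\Pi)\le1/2$. Put $T^z_\phi=\Pi P^z_\phi\Pi$, so that $T^z_{\phi+1}=-T^z_\phi$. For a linear functional $\chi:\Phi_z\to\mathbb F_2$, define

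$$\widehat T^z_\chi=\mathbb E_\phi(-1)^{\chi(\phi)}T^z_\phi,\qquad M^z_\chi=\widehat T^z_\chi(\widehat T^z_\chi)^*.$$

Averages over function spaces are uniform. We have $M^z_\chi=0$ unless $\chi(1)=1$, and we consider only such $\chi$ from now on. Fourier inversion gives

$$U^z_\psi:=\mathbb E_\phi\,T^z_{\phi+\psi}(T^z_\phi)^*=\sum_\chi(-1)^{\chi(\psi)}M^z_\chi .$$

In particular, $\sum_\chi M^z_\chi\preceq\Pi$.

On $\Phi_x$, each $\chi$ is evaluation at a point of $\mathbb F_2^{S_x}$, and we identify the two. A functional $\chi$ on $\Phi_e$ thus induces a point $\chi|x$. Define

$$
\begin{aligned}
c_{e,x}&=\mathbb E_{\ell\in\Phi_x}\tau(U^e_\ell U^x_\ell)=\sum_\chi\tau(M^e_\chi M^x_{\chi|x}),\\
b_e&=\mathbb E_{\rho\in R_e,\,\psi\in\Phi_e}\tau\big(U^e_0+U^e_\rho-U^e_{\rho\psi}-U^e_{\rho+\rho\psi}\big)\\
&=4\sum_\chi\tau(M^e_\chi)\Pr_{\rho,\psi}\big[\chi(\rho)=0,\ \chi(\rho\psi)=1\big],\\
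F&=\mathbb E_e\,[c_{e,x}+c_{e,y}-b_e].
\end{aligned}
$$

Expand each $\Pi$, without merging terms. This writes $F=\sum_w a_w\operatorname{fix}(w)$ for a computable list of words with at most $12$ letters. The positive coefficients sum to $3$ and the negative ones sum to $-3$.

The probability in $b_e$ is zero if $\chi$ is evaluation at a point of $\Gamma_e$. Otherwise it is at least $1/8$, for the following reason. Decompose $\chi$ into its components on the slices. Since $\chi(1)=1$, the indicator of some slice has $\chi$-value one, and the component on that slice is an evaluation. If $\chi$ is not an evaluation, it has a nonzero component on a second slice. With probability $1/4$, $\rho$ equals one on the second slice and $\chi(\rho)=0$. Given such a $\rho$, the functional $\psi\mapsto\chi(\rho\psi)$ is nonzero, so it equals one with probability $1/2$. Consequently,

$$\sum_{\chi\text{ not an evaluation}}\tau(M^e_\chi)\le2b_e.\tag{EC.1}$$

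*Step 2: If the machine halts, $F=1$ is attained.* Using the joint spectral projections of the matrices in Fact 1, set

$$P^z_\phi=\sum_\gamma(-1)^{\phi(\gamma)}\Pi^z_\gamma,\qquad J=-I.$$

Each $P^z_\phi$ is a signed permutation matrix. Indeed, the joint eigenspaces of the readable matrices in $S_z$ are coordinate subspaces, and all matrices in $S_z$ preserve them. On each such subspace $\phi$ agrees with an affine function, so $P^z_\phi$ is a product of the given matrices up to sign.

Let these matrices permute the $2d$ signed basis vectors. The range of $\Pi$ carries the original $d$-dimensional representation, and $\tau(\Pi)=1/2$. On that range, $M^z_\chi=\Pi^z_\gamma$ if $\chi$ is evaluation at $\gamma$, and $M^z_\chi=0$ otherwise. Hence $c_{e,x}=1/2$, $b_e=0$ and $F=1$.

In this action, the letters of each listed word commute and square to the identity. So each listed word squares to the identity.

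*Step 3: If the machine never halts, $F\le1-\delta$.* Suppose that $F>1-\delta$. Work on the range of $\Pi$, with normalized trace $\tau'=\tau/\tau(\Pi)$. Let $c'_{e,x}$ and $b'_e$ be the correspondingly normalized quantities, and put

$$t_e=(1-c'_{e,x})+(1-c'_{e,y})+b'_e.$$

All three terms are nonnegative, and $\mathbb E_e t_e\le2-2F<2\delta$.

Complete $(M^x_\alpha)$ to a POVM $(N^x_\alpha)$ by adding the remainder to one outcome. For a pair $e$ containing $x$, write $\varepsilon=1-c'_{e,x}\in[0,1]$ and $G_\alpha=\sum_{\chi|x=\alpha}M^e_\chi$. Then

$$\sum_\alpha\tau'(G_\alpha N^x_\alpha)\ge1-\varepsilon,\qquad\sum_\alpha\tau'(G_\alpha^2)\le1.$$

By Cauchy–Schwarz, $\sum_\alpha\tau'((N^x_\alpha)^2)\ge1-2\varepsilon$. Apply Fact 2 once for each $x$, using the smallest such $\varepsilon$, to obtain a PVM $(E^x_\alpha)$. For every $e$ containing $x$, Cauchy–Schwarz now gives

$$\sum_\chi\tau'\big(M^e_\chi(I-E^x_{\chi|x})\big)\le\varepsilon+\sqrt{18\varepsilon}\le6\sqrt{t_e}.\tag{EC.2}$$

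Fix $e=(x,y)$ and write $M_\gamma$ for $M^e_\chi$ when $\chi$ is evaluation at $\gamma\in\Gamma_e$. By (EC.1),

$$1\ge\sum_\gamma\tau'(M_\gamma)\ge c'_{e,x}-2b'_e\ge1-2t_e.$$

Let $\|X\|^2=\tau'(X^*X)$. For projections $E,E'$ we have

$$\tau'(EE')=\|EE'\|^2\ge\|M_\gamma^{1/2}EE'\|^2,\qquad I-EE'=(I-E')+(I-E)E'.$$

The triangle inequality and (EC.2) therefore yield

$$\Big(\sum_{\gamma\in\Gamma_e}\tau'(E^x_{\gamma|x}E^y_{\gamma|y})\Big)^{1/2}\ge1-2t_e-2\big(6\sqrt{t_e}\big)^{1/2}\ge1-2t_e-5t_e^{1/4}.$$

By Jensen's inequality, the square root of the game's value is at least $1-4\delta-5(2\delta)^{1/4}>0.8$. This contradicts Fact 1.

*Step 4: Making all weights positive.* For each term with $a_w<0$, introduce a generator $K_w$ that is required to have no fixed points. No longer assuming $J^2=I$, define

$$F^+=\sum_{a_w>0}a_w\operatorname{fix}(w)+\sum_{a_w<0}|a_w|\operatorname{fix}(K_ww)+72\operatorname{fix}(J^2).$$

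Its words have at most $13$ letters and total weight $78$.

In Step 2, each $w$ squares to the identity on a set of even size. Let $K_w$ agree with $w$ on the points that $w$ moves, and pair up the remaining points. Then $\operatorname{fix}(K_ww)=1-\operatorname{fix}(w)$. So $F^+=76$ is attained if the machine halts, with each $K_w$ an involution.

In any admissible action, $\operatorname{fix}(K_ww)\le1-\operatorname{fix}(w)$. Redefine $J$ as the identity on the points moved by $J^2$. This makes $J^2=I$ and changes $\sum_wa_w\operatorname{fix}(w)$ by at most $6\cdot12\,(1-\operatorname{fix}(J^2))$. If the machine never halts, Step 3 gives $F^+\le76-\delta$.

*Step 5: From words to simple cycles.* Take a vertex $o$. For each generator $s$, add vertices $a_s,b_s$, a free edge $oa_s$, and two edges between $a_s$ and $b_s$. If $s$ is some $K_w$, one of these two edges is straight and the other is crossed. Otherwise both are free.

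Let $s$ act on $X_o$ through the closed walk $o,a_s,b_s,a_s,o$ that uses both parallel edges. An ordinary generator can be any permutation. Each $K_w$ is conjugate to a color-reversing permutation, so it has no fixed points. It can be any involution without fixed points.

Each word of $F^+$ is now a closed walk $v_0,v_1,\dots,v_\ell=v_0$ with $\ell\le52$. For this word, add a new cycle $z_0,\dots,z_\ell=z_0$ and the edges $z_tv_t$, all free. List the new cycle and the $\ell$ squares $z_{t-1}z_tv_tv_{t-1}$, each with the weight of the word. These cycles are simple, and the total weight is at most $78\cdot53<5000$.

Let $\pi_t$ be the bijection on the $t$th edge of the walk. Let $\pi'_t$ be the bijection along the other three sides of its square. In the normalized Hamming distance $d_H$, the values of $1-\operatorname{fix}$ on the $\ell+1$ listed cycles sum to

$$\sum_t d_H(\pi_t,\pi'_t)+d_H(\pi'_\ell\cdots\pi'_1,\mathrm{id})\ \ge\ d_H(\pi_\ell\cdots\pi_1,\mathrm{id}).$$

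Equality is attained by choosing the new bijections so that $\pi'_t=\pi_t$. Thus the least $\Delta(\pi)$ for a given action of the generators is $78-F^+$. Step 4 completes the proof. ∎

### EC.1.4. Proof of Lemma 2

*Proof.* We may discard edges of zero utility. Let $D=\max\{2,\theta,k,\max_\kappa w_\kappa\}$ and take $\eta<1/D$. Every edge later than step $s$, including the terminal edges, then has utility at most $D\eta^{2s}<\eta^{2s-1}$.

*Step 1: The greedy rule is optimal on regular steps.* Suppose $H$ is regular on an initial segment of the steps. We show, link by link, that every maximum-utility matching agrees with the greedy rule there.

Consider an accepted edge of step $s$, with utility $u$, whose endpoints are unmatched by earlier links. Suppose the matching omits it. Inserting it displaces at most one edge at the center. By (C1), that edge lies on a later link of the same step, so its utility is at most $u-\eta^{2s-1}$. The insertion also displaces at most one edge at the target, with utility below $\eta^{2s-1}$. The matching would improve, which is a contradiction.

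*Step 2: Independence.* Suppose $H$ is regular on the steps before $s$. By induction and (C2), the status of an agent is determined by the responses in one star of each step in its node's history. Different agents of the same node use different stars.

By (C2), the statuses of all agents in step $s$ are therefore independent. The same induction shows that their distributions depend only on their nodes and are computable. Let $a$ be the probability that a center agent is unmatched, and let $b$ be the common probability for the targets. Both are positive because $p<1$. Define

$$h(d)=a\big(1-(1-bp)^d\big).$$

Call a component of the step-$s$ edges a *perfect star* if it consists of one center agent and one agent of each target. Under the greedy rule, its expected utility is

$$\eta^{2s-2}\Big[h(m)+\eta\sum_{r=1}^{m-1}h(r)\Big].\tag{EC.3}$$

Let $B_0$ be the sum of (EC.3) over the steps. Together with Step 1, this proves the formula for $W(H)$.

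*Step 3: The loss from irregularity.* Let $H$ be regular before step $s$. By (C1), each center agent has at most $m$ edges in step $s$. Let $Q$ contain the agents of this step that lie in no perfect star. It has the same number $q$ of agents from each of the $m+1$ nodes, and no step-$s$ edge leaves it.

Let $q_1$ count the centers in $Q$ that have fewer than $m$ step-$s$ edges or share a target with another center. Put $q_2=q-q_1$. Call a step-$s$ edge *usable* if it is accepted and the earlier steps leave both endpoints unmatched. We bound separately the two parts of the utility of a matching of usable edges in $Q$.

First, its expected size is at most $qh(m)-c_1q_1$, where

$$c_1=\min\big\{h(m)-h(m-1),\ \tfrac12a^2bp^2(1-p)^{2m-2}\big\}>0.$$

To see this, note that a center with $d$ edges has a usable edge with probability $h(d)$. Say that a center is *in conflict* if it and another center each have exactly one usable edge, and both edges lead to the same target. At most half of the centers in conflict can be matched. A center that shares a target is in conflict with probability at least $a^2bp^2(1-p)^{2m-2}$. This proves the bound.

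Second, let $d_r(x)$ be the number of edges from center $x$ to the nodes $t_1,\dots,t_r$. The expected sum of the bonuses $m-r$ over the matching is at most $\sum_x\sum_{r<m}h(d_r(x))$.

Put $\lambda_r=(h(r+1)-h(r-1))/2\in(0,1)$. Strict concavity gives a computable $c_2>0$ such that

$$h(d)\le h(r)+\lambda_r(d-r)-c_2\mathbf 1[d\ne r]\qquad(0\le d\le m,\ 1\le r<m).$$

The $q_2$ remaining centers use distinct targets, so $\sum_xd_r(x)\le rq+mq_1$. Each of them has $d_r(x)\ne r$ for some $r<m$, since it would otherwise lie in a perfect star. The expected bonus is therefore at most

$$q\sum_{r<m}h(r)+m^2q_1-c_2q_2.$$

*Step 4: Repair.* Delete all edges of step $s$ or later that meet $Q$, including terminal edges. Then partition $Q$ into perfect stars. The colors permit this, because the existing perfect stars use compatible colors in equal numbers. The resulting design $H'$ is feasible by (C1) and regular through step $s$.

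By Step 1, the earlier steps have identical outcomes in $H$ and $H'$. In $H$, the rest of any matching consists of edges avoiding $Q$, step-$s$ edges inside $Q$, and at most $(m+1)q$ later edges meeting $Q$. The first group is still available in $H'$. Hence (EC.3) and Step 3 give

$$W(H')-W(H)\ge\eta^{2s-2}\big[c_1q_1-\eta m^2q_1+\eta c_2q_2-(m+1)D\eta^2q\big].$$

This is nonnegative if $\eta m^2+(m+1)D\eta^2\le c_1$ and $(m+1)D\eta\le c_2$. The constants do not depend on $\eta$ or $n$, so we can compute one $\eta$ that works for all steps. Repairing steps $1,\dots,S$ in turn proves the lemma. ∎

### EC.1.5. Proof of Theorem 1

*Proof.* Proposition 1 gives the computable cases. The model is symmetric in the two sides, so in the other cases we may assume $\theta\ge3$ and $k\ge2$. Take the cycle system of Proposition 2. Discard edges on no listed cycle, and then isolated vertices.

*Step 1: A directed skeleton.* Call the edges and the listed cycles *holders*. A *comparison* is a pair $\kappa=(e,C)$ with $e\in C$. Build a directed graph as follows.

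1. Create a node for each vertex and each holder. Add an arc $v\to h$ whenever vertex $v$ lies on holder $h$.
2. For each comparison, add nodes $i_\kappa,j'_\kappa$ and arcs $e\to i_\kappa$ and $C\to j'_\kappa$.
3. Route the arcs leaving each node through a binary out-tree, and those entering each holder through a binary in-tree. Do this so that every node has degree at most three and out-degree at most two.
4. Declare all nodes so far to be demand nodes, and subdivide every arc by a supply node. Add a supply node $j_\kappa$ and an arc $j'_\kappa\to j_\kappa$.
5. Call $i_\kappa$ and $j_\kappa$ *terminals*. Give each terminal new in-neighbors of degree one, on the opposite side, until its degree is one below its cap.

This *skeleton* is acyclic and has at most one directed path between any two nodes. Every nonterminal has out-degree one or two. The out-neighbors of a node of out-degree two have in-degree one.

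For each original arc $v\to h$, designate one link of the skeleton that lies on the path from $v$ to $h$ and on no other vertex-to-holder path. Mark it free if $h$ is a listed cycle or a free edge. If $h$ is a crossed edge, mark exactly one of its two designated links crossed. All other links of the skeleton are straight.

*Step 2: Completing the circuit.* Process the nonterminals $c$ in topological order. The step of $c$ has its out-neighbors as its first targets. Add further targets, through straight links, until $c$ reaches its cap:

- If $c$ has two out-neighbors, the further targets are new nodes. No target has then appeared in an earlier step.
- If $c$ has one out-neighbor $t$, each further target is the copy of $t$ in a new disjoint copy of the nodes and steps built so far. The copied steps precede the current one.

Conditions (C1) and (C3) hold by construction. To check (C2), assign each step to the skeleton node whose processing created it. By induction, the history of an unprocessed skeleton node contains only steps assigned to its processed in-neighbors and their ancestors. Uniqueness of directed paths makes the histories of $c$ and $t$ disjoint. The other targets are new or lie in separate copies.

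Finally, add a free terminal link $i_\kappa j_\kappa$ for each comparison, in the original skeleton only. Its weight will be set in Step 4. By Lemma 2, it suffices to consider designs that are regular on all steps.

Let $X_v$ be the set of agents of node $v$. Following the perfect matchings backward gives bijections $\varphi^h_v$ from the agents of holder $h$ to $X_v$. For an edge $e=vv'$, put

$$\pi_e=\varphi^e_{v'}(\varphi^e_v)^{-1}.$$

By the choice of marks, $\pi$ is a labeling and every labeling arises. The maps $\varphi^C_v$ for listed cycles can be chosen arbitrarily and independently of $\pi$.

*Step 3: Shared ancestors raise the value of a terminal edge.* For an agent $v$ of a skeleton node, let $Y_v$ indicate that it is unmatched after the steps of its in-neighbors. The greedy rule gives

$$Y_v=\prod_{u\to v}(1-Y_u\beta_{uv}).\tag{EC.4}$$

If $v$ is the first target of $u$, then $\beta_{uv}$ indicates that $uv$ accepts. If $v$ is the second target, it indicates that $uv$ accepts and the edge to the first target rejects. Thus $0<\mathbb E\beta_{uv}\le p$. Two such variables at the same center agent cannot both equal one.

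Fix a comparison $(e,C)$ with $e=v_1v_2$, an agent $i$ of $i_\kappa$, and an agent $j$ of $j_\kappa$. The common ancestors of the two terminal nodes form two disjoint paths. For $s=1,2$, the $s$th path runs from $v_s$ to a node $b_s$ of out-degree two.

Let $\sigma_s=1$ if $i$ and $j$ descend from the same agent of $v_s$, and let $\sigma_s=0$ otherwise. Their ancestors coincide along the whole $s$th path in the first case and differ along all of it in the second.

Let $Z_s$ be the product $Y\beta$ on the edge leaving $b_s$ toward $i$, and define $Z'_s$ likewise for $j$. Their means $z_s,z'_s$ are positive and do not depend on the design. The pairs $(Z_1,Z'_1)$ and $(Z_2,Z'_2)$ are independent, and

$$\mathbb E[Z_sZ'_s]=(1-\sigma_s)z_sz'_s.$$

Given these four variables, $Y_i$ and $Y_j$ are independent, with means $g(Z_1,Z_2)$ and $g'(Z'_1,Z'_2)$. Hence $\Pr[Y_i=Y_j=1]$ is a computable rational $f_\kappa(\sigma_1,\sigma_2)$.

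We claim that $f_\kappa$ is strictly increasing in each argument. Put $\partial g(z)=g(1,z)-g(0,z)$, and define $\partial g'$ likewise. At the first node after $b_1$, (EC.4) reads $Y=1-Z_1$. Each further arc multiplies the difference of conditional means by a strictly negative number, because the other factors in (EC.4) are independent and have means at least $1-p$. So $\partial g$ is nonzero with sign $(-1)^\ell$, where $\ell$ is the length of the path from $b_1$ to $i_\kappa$.

The two terminals lie on opposite sides of the market. Their paths from $b_1$ therefore have opposite parities, and

$$f_\kappa(1,\sigma_2)-f_\kappa(0,\sigma_2)=-z_1z'_1\,\mathbb E\big[\partial g(Z_2)\,\partial g'(Z'_2)\big]>0.$$

The same argument applies to $\sigma_2$.

*Step 4: The optimal terminal edges.* Put $f^*_\kappa=\max\{f_\kappa(1,0),f_\kappa(0,1)\}$ and set

$$w_\kappa=\frac{\mu_C}{p\,(f_\kappa(1,1)-f^*_\kappa)}.$$

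Let $\alpha_\kappa$ count the agents $y$ of holder $C$ with $\pi_e\varphi^C_{v_1}(y)=\varphi^C_{v_2}(y)$.

Each terminal agent has exactly one free slot, so the terminal edges form a matching. An edge of link $\kappa$ contributes $pw_\kappa f_\kappa(\sigma_1,\sigma_2)$ to $W^T$. At most $\alpha_\kappa$ of these edges have $\sigma_1=\sigma_2=1$. The link therefore contributes at most

$$Npw_\kappa f^*_\kappa+\mu_C\alpha_\kappa.$$

This is attained by pairing agents with a common ancestor in $X_{v_1}$ if $f^*_\kappa=f_\kappa(1,0)$, and in $X_{v_2}$ otherwise.

If an agent $y$ of $C$ is counted for every edge of $C$, then its image at the starting vertex is fixed by $\pi_C$. Hence

$$\sum_{e\in C}\big(N-\alpha_{(e,C)}\big)\ge N\big(1-\operatorname{fix}(\pi_C)\big).$$

Equality holds when the maps $\varphi^C_v$ follow $\pi$ along all edges of $C$ but the last. The largest $W^T$ for a given labeling is thus $N(B_1-\Delta(\pi))$, where

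$$B_1=\sum_\kappa pw_\kappa f^*_\kappa+\sum_C\mu_C|C|.$$

*Step 5: The value.* Since $N=2n$, Lemma 2 and (1) give

$$V=2B_0+2\eta^{2S}(B_1-\Delta^\star).$$

The numbers $B_0$, $B_1$ and $\eta^{2S}$ are computable rationals. Substituting $2$ and $2+\delta$ for $\Delta^\star$ gives the thresholds $v_1$ and $v_0$ of the theorem. Approximating $V$ within a third of their difference would decide whether the machine halts. ∎

### EC.1.6. Proof of Theorem 2

*Proof.* Take the cycle system of Proposition 2.

*Step 1: The market.* Make each vertex a demand node. Replace each edge by a path of $20$ links whose nodes alternate between the two sides. One link carries the mark of the edge, and the others are straight. Join each supply node to $k-2$ new demand nodes by straight links. Every supply node now has degree $k$.

Let $\theta$ be at least the largest degree of a demand node, or impose no demand cap. A listed cycle $C$ now has length $g_C\in[40,1040]$. Define

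$$\lambda_C=\frac{6\cdot2^{g_C}\mu_C}{g_C},\qquad\Lambda_z=\sum_{C\ni z}\lambda_C\quad\text{for each supply node }z.$$

All utilities equal one, and there are two kinds of states.

- State $C$ has weight $\lambda_C$. Compatible pairs on the links of $C$ accept with probability $1/2$.
- State $f$, for a link $f$ at supply node $z$, has weight $\Lambda_z$. Compatible pairs on $f$ accept with probability one.

In each state, all other pairs reject. The state probabilities are the weights divided by their sum $Z=\sum_C\lambda_C(1+kg_C/2)$. By Proposition 2, $Z$ is at most a constant $Z_k$ that depends only on $k$.

*Step 2: Regular designs are optimal.* Given a design, discard its incompatible pairs. On each link $f$, choose a maximum matching among the design's edges, and write its size as $N-d_f$. Delete all other edges, and extend each chosen matching to a perfect matching of compatible pairs. This is possible because the compatible pairs of a link form disjoint balanced complete bipartite graphs. The new design is regular and feasible.

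The agents of supply node $z$ had at most $kN$ edges. So at most $d_z=\sum_{f\ni z}d_f$ edges were deleted there. The cycle states lose at most $\sum_z\Lambda_zd_z/Z$ in total, and the link states gain exactly this amount.

*Step 3: The value.* A regular design induces a labeling $\pi$, and every labeling arises. In state $C$, each orbit of $\pi_C$ of length $\ell$ gives a cycle with $g_C\ell$ edges. Let $\ell(x)$ be the orbit length of point $x$. By Lemma 1, the expected value in this state is

$$\frac{Ng_C}{3}+\frac{g_C}{6}\sum_x2^{-g_C\ell(x)}=\frac{Ng_C}{3}+\frac{N\mu_C}{\lambda_C}\big(\operatorname{fix}(\pi_C)+r_C\big),$$

where $0\le r_C\le2^{-40}$. Each link state has value $N$. Therefore

$$W(H)=\frac NZ\big(B_2-\Delta(\pi)+r\big),\qquad0\le r\le5000\cdot2^{-40}<\frac\delta2,$$

for a computable rational $B_2$.

If the machine halts, then $V\ge2(B_2-2)/Z$. Otherwise $V\le2(B_2-2)/Z-\delta/Z$. Also $V\le1040$, because at most $520$ supply nodes are active in any state. An estimate with relative error $\varepsilon_k=\delta/(3120\,Z_k)$ would thus distinguish the two cases. ∎

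### EC.1.7. Proof of Corollary 1

*Proof.* Each $\mathrm{OPT}_n$ is a rational that can be computed by enumeration.

For (i), generate the upper bounds and the lower bounds $\mathrm{OPT}_n/n$ in parallel. By (1), they eventually differ by less than any given $\varepsilon$. This would compute $V$, and would decide halting through the reductions above.

For (ii), computing $\mathrm{OPT}_n/n$ at the given size would estimate $V$ within relative error $\varepsilon$. For $\varepsilon=\varepsilon_k$ this contradicts Theorem 2. Since $V\le|\mathcal A|\bar u$, allowing arbitrary $\varepsilon$ contradicts Theorem 1. ∎
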